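\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
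\newcommand{\Int}{\mathrm{Int}}
\newcommand{\clip}{\mathrm{clip}}

\title{Beyond-Expert Performance with Limited Memory:\\ A $T/\sqrt{M}$ Regret Lower Bound for Curiosity-Regularized Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imitation Learning with Double Exploration (ILDE) adds a curiosity reward to adversarial imitation in order to surpass the expert. Its analyzed version, ILDE-NPG, fits value functions to fresh batches of trajectories and comes with a regret bound of order $T^{2/3}$ under bounded Eluder dimension. We show that a better rate requires remembering more of the past. For every fixed positive curiosity weight, any learner that carries $M$ bits between episodes has worst-case expected regret $\Omega(T/\sqrt M)$. This holds with horizon three, two actions, exact demonstrations, and Eluder dimension and metric entropy polylogarithmic in $T$. Regret $\tilde O(\sqrt T)$ therefore needs nearly linear memory. For $M\le T$ the bound is tight up to logarithms, among problems with exact demonstrations, convex reward classes, and polylogarithmic complexity and trajectory description length. It follows that learners with a fixed batch size that retain $\tilde O(T^{2/3})$ bits from old batches have regret $\tilde\Omega(T^{2/3})$. The same lower bound holds for ILDE-NPG, with a fixed rule for breaking regression ties, under every time-invariant choice of its hyperparameters.
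\end{abstract}

\section{Introduction}

An imitation learner that should outperform its demonstrator has to act in parts of the environment that the demonstrations do not cover. \citet{zhao2025} formalize this by combining two terms: a distance to the expert, and a curiosity reward equal to the prediction error of a model trained on the demonstrations. For nonlinear value classes of bounded generalized Eluder dimension, they give a regret bound of order $T^{2/3}$ for their algorithm ILDE-NPG.

Like the on-policy methods used in practice, ILDE-NPG collects a batch, fits a critic, updates the policy, and never regresses on that batch again. In the absence of curiosity, methods that refit on the entire history attain the $\sqrt T$ rate \citep{xu2024,li2026}. One might hope to close this gap by a sharper analysis, a better bonus or a better regression procedure. In tabular MDPs, after all, visit counts preserve everything that the history says about the transitions.

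We show that no comparable summary exists under bounded Eluder dimension. The attainable regret is governed by the number of bits that the learner keeps, however they are computed. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:memory}, we construct problems of polylogarithmic complexity that satisfy the assumptions of \citet{zhao2025}. On them, every learner with $M$ bits of memory has worst-case regret $\Omega(\lambda T/\sqrt M)$, where $\lambda>0$ is the curiosity weight (Theorem~\ref{thm:lower}). The optimal policy beats the expert, but the learner obtains a vanishing fraction of this advantage on average. There is no computational assumption.
\item In the same section, we show that restarting a standard optimistic algorithm matches the dependence on $T$ and $M\le T$ up to logarithms. This requires a convex reward class, exact demonstrations, and polylogarithmic complexity parameters and trajectory description length (Corollary~\ref{cor:minimax}).
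\item In Section~\ref{sec:batch}, we derive an $\tilde\Omega(T^{2/3})$ lower bound for all learners that use a fixed batch size and retain $\tilde O(T^{2/3})$ bits from past batches. We also prove it for every time-invariant tuning of ILDE-NPG with a specified tie-breaking rule, even if the bonus is replaced by another monotone function of the uncertainty that remains optimistic on unseen pairs.
\end{itemize}

\section{Related Work}

\textbf{Theoretical guarantees for imitation learning.}
\citet{shani2022} obtain $\sqrt T$ regret in tabular MDPs. With general function approximation, \citet{xu2024} and \citet{li2026} reach accuracy $\epsilon$ with order $\epsilon^{-2}$ interactions, keeping all collected trajectories. The interaction lower bounds of \citet{moulin2025} and \citet{li2026} also have order $\epsilon^{-2}$, so they do not separate $T^{2/3}$ from $\sqrt T$. \citet{zhou2026} obtain fast rates from other forms of regularization. Our upper bound is a routine adaptation of \citet{jin2021} and \citet{xu2024}, included to show that the lower bound is tight.

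\textbf{Policy optimization and data reuse.}
ILDE-NPG builds on Optimistic NPG \citep{liu2023}, which uses fresh batches and order $\epsilon^{-3}$ episodes. The rate-optimal policy optimization methods of \citet{sherman2024} and \citet{tan2025} reuse old data. \citet{wang2020} show that, under bounded Eluder dimension, a small subsample of the history suffices to compute the exploration \emph{bonus}, while their regression uses the full history. Our result rules out a comparably small summary for the learner as a whole.

\textbf{Learning with limited memory.}
Our instances embed parity learning with noise. \citet{raz2016} proved a memory lower bound for noiseless parities, and \citet{li2022} observed that parities have small Eluder dimension. For $d$-bit parities whose labels have bias $\epsilon$, \citet{garg2021} show that learning needs $\Omega(d^2/\epsilon)$ bits or exponentially many samples, and they conjecture $\Omega(d^2/\epsilon^2)$. In our construction their theorem would give regret about $T/M$, which is below $\sqrt T$ as soon as $M>\sqrt T$. We obtain the dependence $\epsilon^{-2}$, with a weaker dependence on $d$ and for $2^{O(\sqrt d)}$ samples; we do not settle their conjecture.

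Other memory trade-offs appear in \citet{shamir2014}, \citet{dagan2018} and \citet{srinivas2022}. These rely on many separate experts or coordinates, so a memory bound polynomial in $T$ needs observations of polynomial length. Our trajectories have polylogarithmic length.

\textbf{Bounded independence plus noise.}
\citet{haramaty2018} and \citet{forbes2018} show that adding noise to bits of bounded independence fools small-space computation. Our key lemma uses the decomposition of \citet{forbes2018}. Their error estimate grows with the number $2^M$ of memory states. We apply hypercontractivity to each state and reduce this factor to $2^{4\epsilon^2M}$.

\section{Preliminaries}

We consider an episodic MDP with finite state and action spaces $\cS$ and $\cA$, horizon $H$, a fixed initial state and unknown kernels $\PP_h$. The expected return of a policy $\pi$ under a reward $r$ is $J(\pi,r)$. The learner receives demonstrations $\tau^E$ of an expert $\pi^E$ and a symmetric class $\cR$ of rewards with values in $[-1,1]$.

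A model $\hat\PP$ is chosen to minimize a prediction loss $\cL\in[0,1]$ on $\tau^E$. It defines the curiosity reward
\[
c_h(s,a)=\EE_{\hat s'\sim\hat\PP_h(\cdot|s,a),\,s'\sim\PP_h(\cdot|s,a)}\,\cL(\hat s',s').
\]
As in \citet{zhao2025}, the learner is given $c$. With $\Int(\pi)=\EE_\pi\sum_hc_h(s_h,a_h)$, define
\begin{gather}
\ell(\pi,r)=J(\pi^E,r)-J(\pi,r)-\lambda\,\Int(\pi),\qquad v^*=\min_\pi\max_{r\in\cR}\ell(\pi,r),\notag\\
\Reg(T)=\max_{r\in\cR}\sum_{t=1}^T\ell(\pi^t,r)-Tv^*,\label{eq:regret}
\end{gather}
and let $\pi^*$ attain $v^*$. The regret displayed in \citet{zhao2025} subtracts $\ell(\pi^*,r)$ inside the maximum. That quantity is at least \eqref{eq:regret}, so our lower bounds apply to it too. Our upper bound concerns \eqref{eq:regret}.

Let $\cF_h$ be classes of functions $\cS\times\cA\to[-H,H]$. We write $\cN_\cF(\zeta)$ for the largest of their sup-norm covering numbers at scale $\zeta$, and $\cN_\cR(\zeta)$ for that of $\cR$.

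\begin{definition}[Generalized Eluder dimension, \citealp{agarwal2023,zhao2025}]
For a regularizer $\gamma>0$ and a list $\cD$ of state-action pairs, let
\[
D^2_{\cF_h}(z;\cD)=\sup_{f,f'\in\cF_h}\frac{(f(z)-f'(z))^2}{\sum_{z'\in\cD}(f(z')-f'(z'))^2+\gamma}.
\]
Then $\dim_T(\cF_h)=\sup_{z_1,\dots,z_T}\sum_t\min\{1,D^2_{\cF_h}(z_t;z_1,\dots,z_{t-1})\}$, and $\dim_T(\cF)$ is its average over $h$.
\end{definition}

\begin{assumption}[\citealp{zhao2025}]\label{ass}
(a) $\PP_hV\in\cF_h$ for every $h$ and every $V:\cS\to[-H,H]$.
(b) For every $r\in\cR$, the average return $\hat J_E(r)$ of the demonstrations is within $\epsilon_E$ of $J(\pi^E,r)$. We call the demonstrations \emph{exact} if $\epsilon_E=0$.
(c) The rewards have a bounded parameter set and bounded gradients, and the empirical imitation loss is convex in the parameter.
\end{assumption}

\begin{definition}[$M$-bit learner]
Such a learner has a random seed $\omega$ and a state $W_t\in\{0,1\}^M$, with $W_0$ fixed. The policy $\pi^t$ is a function of $(t,\omega,W_{t-1})$. The next state $W_t$ is a function of these and of the $t$-th trajectory. Both functions are arbitrary and may depend on all inputs, including $\tau^E$, $c$, $\cF$, $\cR$ and $T$.
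\end{definition}

Thus only information carried between episodes is charged. Demonstrations, random bits and computation are free.

\section{Imitation Learning with Limited Memory}\label{sec:memory}

\subsection{Hard Instances}\label{sec:instances}

Fix $T\ge3$, $\lambda>0$ and $0\le\kappa\le\min\{\lambda,1\}/4$. Set
\[
L=\lceil\log_2(T+1)\rceil,\qquad d=3kL,
\]
where $k\ge4L$ is an integer. The default choice is $k=4L$. For $\theta,x\in\FF_2^d$, let $\chi_\theta(x)=(-1)^{\langle\theta,x\rangle}$.

\textbf{Transitions.}
The MDP $\cM_{\theta,\epsilon}$, with $0<\epsilon\le1/2$, has $H=3$ and $\cA=\{+1,-1\}$. Its states are the initial state $s_\circ$, three states $s_E,s_+,s_-$, and the \emph{contexts} $x\in\FF_2^d$.
\begin{itemize}[leftmargin=*]
\item From $s_\circ$, action $-1$ leads to $s_E$ and action $+1$ leads to a uniformly random context.
\item From a context $x$, action $a$ leads to $s_\pm$ with probability $(1\pm\epsilon a\chi_\theta(x))/2$.
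\item The states $s_+$ and $s_E$ are absorbing, and $s_-$ leads to $s_E$.
\end{itemize}

\textbf{Demonstrations and curiosity.}
The expert always plays $-1$. Its trajectory is deterministic, so the demonstrations are exact. The loss is $\cL(\hat s,s)=\one\{\hat s\ne s\}$. The model $\hat\PP$ always predicts $s_E$ and has zero training loss. Hence the curiosity is $1$ at $(s_\circ,+1)$, at contexts and at $s_+$, and $0$ elsewhere.

\textbf{Function classes.}
The true reward is $r^*(s,a)=\kappa(\one\{s=s_+\}-\one\{s=s_-\})$, and $\cR=\{\alpha r^*:|\alpha|\le1\}$. Every $\cF_h$ is the class $\cF$ of functions $f:\cS\times\cA\to[-3,3]$ for which there is a $\theta'$ such that, on contexts, $f(x,a)$ depends only on $a\chi_{\theta'}(x)$. The values on the other eight state-action pairs are unrestricted.

None of the learner's inputs depends on $\theta$ or $\epsilon$.

\subsection{Theoretical Analysis}

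We first record that these problems have low complexity and that the curiosity term leads beyond the expert.

\begin{proposition}\label{prop:valid}
Every $\cM_{\theta,\epsilon}$ satisfies Assumption~\ref{ass} with $\epsilon_E=0$. For all $\gamma,\zeta>0$,
\[
\dim_T(\cF)\le d^2(2+\log T),\qquad \log\cN_\cF(\zeta)\le d+10\log\lceil3/\zeta\rceil.
\]
Moreover, $J(\pi^*,r^*)-J(\pi^E,r^*)=\kappa\epsilon$.
\end{proposition}

For $k=4L$, this gives $\dim_T(\cF)=O(\log^5T)$ and $\log\cN_\cF(1/T)=O(\log^2T)$. A trajectory takes $O(\log^2T)$ bits.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $M\ge1$ and $\epsilon=\min\{1/2,\sqrt{k/(8M)}\}$, and draw $\theta$ uniformly. On $\cM_{\theta,\epsilon}$, every $M$-bit learner satisfies
\[
\EE\,\Reg(T)\ \ge\ \frac{\lambda T}{23}\min\Big\{1,\sqrt{\frac kM}\Big\}.
\]
In addition, $\EE\big[J(\pi^t,r^*)-J(\pi^E,r^*)\big]\le 2^{1-k/4}\kappa\epsilon$ for every $t\le T$. Both statements remain true if the learner may store all past contexts for free.
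\end{theorem}

\begin{remark}
Regret $\tilde O(T^{1-\alpha})$ on these instances requires $\tilde\Omega(T^{2\alpha})$ bits. In particular, a learner with regret $\tilde O(\sqrt T)$ needs as much memory as the complete history, up to logarithmic factors. By the second statement, a learner with at most $k/(8\epsilon^2)$ bits gains on average at most a fraction $2/T$ of the advantage of $\pi^*$ over the expert.
\end{remark}

\begin{remark}[Imitation from observations]
The barrier also appears at $\lambda=0$ when demonstrations omit actions. Take $\kappa=1$, and let the expert enter a context $x$ and play $\chi_\theta(x)$. The law of its states does not depend on $\theta$, so any number of demonstrations can be included in the seed. Now $v^*=0$, and Lemma~\ref{lem:advantage} gives $\EE\,\ell(\pi^t,r^*)\ge\epsilon/2$ for every $t$. The expected regret is at least $T\epsilon/2$.
\end{remark}

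A matching upper bound comes from emptying a replay buffer whenever it is full.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption~\ref{ass}(a,b) holds and $\cR$ is convex. Let $\gamma=H^2$, $2\le n\le T$ and $\iota=\log\big(2nH\cN_\cF(1/n)\cN_\cR(1/n)\big)$. There is a learner that stores at most $n$ trajectories and has
\[
\EE\,\Reg(T)\le C(1+\lambda)H^2\,T\sqrt{\frac{(1+\dim_n(\cF))\,\iota}{n}}+2\epsilon_ET,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Fix $\lambda>0$ and let $T$ be large. Consider the problems of Theorem~\ref{thm:upper} in which $\epsilon_E=0$ and each of $H$, $\log|\cS\times\cA|$, $\dim_T(\cF)$, $\log\cN_\cF(1/T)$ and $\log\cN_\cR(1/T)$ is at most $\log^6T$. For $1\le M\le T$, the minimax expected regret of $M$-bit learners is $\tilde\Theta(T/\sqrt M)$.
\end{corollary}

\begin{remark}
The learner in Theorem~\ref{thm:upper} uses its buffer only through the counts of tuples $(h,s,a,s')$. With $n=T$ and exact demonstrations, it therefore attains the $\sqrt T$ rate in tabular MDPs with $H|\cS|^2|\cA|L$ bits. Problems with equally small Eluder dimension and entropy can thus need polylogarithmic or nearly linear memory for the same regret.
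\end{remark}

\section{Consequences for Fresh-Batch Policy Optimization}\label{sec:batch}

An \emph{$(N,B)$ fresh-batch learner} divides the $T$ episodes into batches of size $N$, where $N$ divides $T$. It uses one policy per batch, chosen as a function of its seed and of the summaries of earlier batches. After each batch, it computes a summary of fixed length from this information and the batch, and then discards the batch. The summaries have $B$ bits in total.

Exploration bonuses may refer to state-action pairs from old batches. To accommodate them, on $\cM_{\theta,\epsilon}$ we also let the learner keep the \emph{prefix} $(s_1,a_1,s_2,a_2)$ of every trajectory for free.

\begin{theorem}\label{thm:batch}
For every $(N,B)$ fresh-batch learner, even with free prefixes, there is an instance $\cM_{\theta,\epsilon}$ on which
\[
\EE\,\Reg(T)\ \ge\ \frac{\lambda}{23}\max\bigg\{N,\ T\min\Big\{1,\sqrt{\frac{k}{N+B}}\Big\}\bigg\}.
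\]
In particular, if $B=\tilde O(T^{2/3})$, the regret is $\tilde\Omega(\lambda T^{2/3})$ for every $N$.
\end{theorem}

This theorem places no condition on the regression method, the bonus or the policy update. In the tuning of \citet{zhao2025}, the batch size and the total number of updates both have order $T^{2/3}$.

We next allow other tunings of ILDE-NPG, including very small batches. The algorithm starts from the uniform policy. It collects $N$ trajectories with a policy drawn uniformly from its last $m$ iterates, splits them by position into equal parts $\cD_1,\dots,\cD_H$, and performs $m$ updates. Each update sets $V_{H+1}=0$ and computes, for $h=H,\dots,1$,
\begin{gather*}
\hat f_h\in\arg\min_{f\in\cF_h}\sum_{\cD_h}\big(f(s_h,a_h)-V_{h+1}(s_{h+1})\big)^2,\\
Q_h=\clip_{[-H,H]}\Big(\hat f_h+r+\lambda c_h+\Phi\big(D_{\cF_h}(\cdot\,;\cD_h)\big)\Big),\qquad V_h(s)=\EE_{a\sim\pi_h(\cdot|s)}Q_h(s,a).
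\end{gather*}
It then replaces $\pi_h$ by the policy proportional to $\pi_he^{\eta Q_h}$. The uncertainty is computed from the step-$h$ pairs of $\cD_h$, and $r\in\cR$ is the current imitation reward. The original bonus is $\Phi(y)=\beta y$ with $\beta\ge\sqrt\gamma$.

We call $\Phi$ \emph{admissible} if it is nonnegative and nondecreasing and $\Phi(2H/\sqrt\gamma)\ge H$. The last condition gives a bonus of at least $H$ to a pair with the largest possible uncertainty. It holds for the original bonus, and for suitably scaled quadratic and threshold bonuses. For our class $\cF$, we break regression ties by taking the first minimizing $\theta'$ in a fixed order and assigning $0$ to values that the data leave undetermined.

\begin{theorem}\label{thm:npg}
Take $\cS$, $\cA$, $H$ and $\cF$ from Section~\ref{sec:instances} with $k=4L$, and let $\lambda=1$ and $\cR=\{0\}$. Fix any $m\ge1$, any $\eta,\gamma>0$, any admissible $\Phi$, and any multiple $N$ of $3$ that divides $T$. There is an instance satisfying Assumption~\ref{ass} with $\epsilon_E=0$ on which ILDE-NPG, with the tie-breaking rule above, has
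\[
\EE\,\Reg(T)\ \ge\ \frac{T^{2/3}}{60\sqrt L}.
\]
\end{theorem}

The choice $\cR=\{0\}$ makes the reward update vacuous. Hence the exponent $2/3$ cannot be lowered by improving the reward player either.

\section{Conclusion}

Bounded Eluder dimension limits how much a learner has to explore, but the learner may still have to remember almost everything it sees. For curiosity-regularized imitation in the regime of Corollary~\ref{cor:minimax}, the optimal regret with $M\le T$ bits is $T/\sqrt M$ up to logarithms. The rate $T^{2/3}$ is the point on this curve that corresponds to the batch size of ILDE-NPG.

\noindent\textbf{Limitations.}
Our bounds do not match in their dependence on the horizon, the Eluder dimension or the entropy. The upper bound is computationally inefficient and, unlike the bound of \citet{zhao2025}, involves the covering number of $\cR$. The hard class is built from parities, and we make no claim about the memory needed in linear MDPs. Section~\ref{sec:batch} assumes a fixed batch size; learners with growing batches are constrained only by Theorem~\ref{thm:lower}.

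\appendix

\section{Proofs of Proposition~\ref{prop:valid} and Theorem~\ref{thm:lower}}

We first reduce the regret to predicting $\chi_\theta$ at a new context. We then show that a learner with too little memory cannot make this prediction. For a policy $\pi$ on $\cM_{\theta,\epsilon}$, define
\[
q(\pi)=\pi_1(+1|s_\circ),\qquad \psi_\pi(x)=q(\pi)\big(\pi_2(+1|x)-\pi_2(-1|x)\big)\in[-1,1].
\]
With $x$ uniform on $\FF_2^d$, let
\begin{equation}\label{eq:u}
u(\pi)=\PP^\pi(s_3=s_+)-\PP^\pi(s_3=s_-)=\epsilon\,\EE_x\big[\chi_\theta(x)\psi_\pi(x)\big]\le\epsilon.
\end{equation}

\begin{lemma}\label{lem:regret}
We have $u(\pi^*)=\epsilon$ and $\Reg(T)\ge\frac\lambda4\sum_{t=1}^T(\epsilon-u(\pi^t))$.
\end{lemma}

\begin{proof}
The three steps contribute expected curiosity $q$, $q$ and $(q+u)/2$. Also $J(\pi,r^*)=\kappa u$ and $J(\pi^E,r^*)=0$. With $v=\kappa\epsilon-\lambda(5+\epsilon)/2$, it follows that
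\[
\ell(\pi,-r^*)-v=\frac{5\lambda}2(1-q)+\Big(\frac\lambda2-\kappa\Big)(\epsilon-u)\ge\frac\lambda4(\epsilon-u)\ge0.
\]
The policy that enters a context $x$ and plays $\chi_\theta(x)$ has $q=1$, $u=\epsilon$ and $\max_r\ell(\pi,r)=v$. Hence $v^*=v$ and $u(\pi^*)=\epsilon$. Taking $r=-r^*$ in \eqref{eq:regret} proves the inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
On contexts, $\PP_hV(x,a)$ depends only on $a\chi_\theta(x)$, which gives Assumption~\ref{ass}(a). Part (b) holds because the expert's trajectory is deterministic, and part (c) because the rewards are linear in $\alpha\in[-1,1]$. A member of $\cF$ is specified by $\theta'$ and ten numbers in $[-3,3]$, which gives the covering bound. The advantage of $\pi^*$ follows from Lemma~\ref{lem:regret}.

It remains to bound the dimension. Identify a context-action pair $(x,a)$ with a vector $z\in\FF_2^{d+1}$, so that $a\chi_{\theta'}(x)=(-1)^{l(z)}$ for a linear form $l$ determined by $\theta'$. Let $\mu(z)$ be the vector of all multilinear monomials of degree at most two in $z$, including the constant. Its length is $R=(d^2+3d+4)/2$.

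Given a sequence of $T$ pairs, process its context-action pairs in order. Place $z$ in the first of the buckets $1,2,\dots$ for which $\mu(z)$ is outside the $\FF_2$-span of the vectors $\mu(z')$ already there. Each bucket receives at most $R$ elements.

Suppose $z$ is placed in bucket $j\ge2$, and let $f,f'\in\cF$ have linear forms $l,l'$. The polynomial
\[
p(z')=\big(1+l(z+z')\big)\big(1+l'(z+z')\big)
\]
is an $\FF_2$-linear function of $\mu(z')$, and $p(z)=1$. Each of the first $j-1$ buckets has $\mu(z)$ in its span, so each contains an earlier element $z'$ with $p(z')=1$. At such an element, $f(z')=f(z)$ and $f'(z')=f'(z)$. The squared uncertainty of $z$ is therefore at most $1/(j-1)$.

The same bound holds at the $j$-th occurrence of each of the eight other pairs. Thus
\[
\dim_T(\cF)\le(R+8)\Big(1+\sum_{j=1}^T\frac1j\Big)\le d^2(2+\log T),
\]
where the last inequality uses $d\ge8$.
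\end{proof}

The next lemma is the main step. For signs $\sigma_i$, write $\sigma_S=\prod_{i\in S}\sigma_i$, and define $y_S$ in the same way.

\begin{lemma}[Prediction from weakly biased labels]\label{lem:key}
Let $0<\epsilon\le1/2$, and let $\sigma_0,\dots,\sigma_t$ be random signs with $\EE\sigma_S=0$ whenever $1\le|S|\le2k$. Given $\sigma$, let $y_1,\dots,y_t$ be independent signs with means $\epsilon\sigma_1,\dots,\epsilon\sigma_t$. Let $W_0$ be constant and $W_i=U_i(W_{i-1},y_i)\in\{0,1\}^M$ for fixed maps $U_i$. Then every $\psi:\{0,1\}^M\to[-1,1]$ satisfies
\[
\big|\EE[\sigma_0\psi(W_t)]\big|\le t\,2^{4\epsilon^2M-k}.
\]
\end{lemma}

\begin{proof}
Let $\EE_0$ denote expectation over uniform $y$. Given $\sigma$, the density of $y$ with respect to the uniform law is $\prod_{i=1}^t(1+\epsilon\sigma_iy_i)$. Let $\mathcal I_i$ be the family of $k$-element subsets of $[t]$ with largest element $i$. Every set of size at least $k$ splits uniquely into its $k$ smallest elements and the rest. As in \citet{forbes2018}, this gives
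\begin{equation}\label{eq:split}
\prod_{i=1}^t(1+\epsilon\sigma_iy_i)=\sum_{S\subseteq[t],\,|S|<k}\epsilon^{|S|}\sigma_Sy_S+\sum_{i=1}^t\epsilon^k\Big(\sum_{S\in\mathcal I_i}\sigma_Sy_S\Big)\prod_{j=i+1}^t(1+\epsilon\sigma_jy_j).
\end{equation}
Multiply by $\sigma_0\psi(W_t)$ and average over uniform $y$ and over $\sigma$. The first sum contributes zero, since $\EE[\sigma_0\sigma_S]=0$ for each of its sets.

Consider the $i$-th term of the second sum, and first average over $y_{i+1},\dots,y_t$. The last product is a probability density for these variables, and $W_t$ depends on $y_1,\dots,y_i$ only through $W_i$. This average therefore replaces the product and $\psi(W_t)$ by a value $\psi_{i,\sigma}(W_i)\in[-1,1]$. Define
\[
F_w(y_1,\dots,y_i)=\one\{W_i=w\},\qquad p_w=\EE_0F_w,\qquad \hat F_w(S)=\EE_0[F_wy_S].
\]
None of these depends on $\sigma$. The contribution of the $i$-th term has absolute value at most
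\[
\epsilon^k\sum_w\EE_\sigma\Big|\sum_{S\in\mathcal I_i}\sigma_S\hat F_w(S)\Big|
\le\epsilon^k\sum_w\Big(\sum_{S\in\mathcal I_i}\hat F_w(S)^2\Big)^{1/2}
\le2^{-k}\sum_wp_w^{1/(1+4\epsilon^2)}.
\]
The first inequality uses Cauchy--Schwarz and $\EE[\sigma_S\sigma_{S'}]=0$ for distinct $S,S'\in\mathcal I_i$. The second is Lemma~\ref{lem:hyper} with $\rho=2\epsilon$. The $2^M$ numbers $p_w$ sum to one, so concavity bounds the last sum by $2^{4\epsilon^2M/(1+4\epsilon^2)}\le2^{4\epsilon^2M}$. Summing over $i$ completes the proof.
\end{proof}

To apply the lemma, we generate the interaction as follows. Draw $\theta,x_1,\dots,x_T$ independently and uniformly. Given these, draw independent signs $y_t$ with means $\epsilon\chi_\theta(x_t)$. If the learner plays $+1$ at $s_\circ$ in episode $t$, it moves to $x_t$. Its next action $a$ then leads to $s_+$ if $ay_t=1$ and to $s_-$ otherwise. This reproduces $\cM_{\theta,\epsilon}$. We include the randomness used to sample actions in the independent seed $\omega$.

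Say that a learner has \emph{label memory $M$} if the following holds for each fixed $(\omega,x_1,\dots,x_T)$: the policy $\pi^t$ is a function of a state $W_{t-1}\in\{0,1\}^M$, where $W_0$ is constant and $W_t=U_t(W_{t-1},y_t)$, and none of these maps depends on $\theta$.

\begin{lemma}\label{lem:advantage}
If a learner has label memory $M$ and $\epsilon=\min\{1/2,\sqrt{k/(8M)}\}$, then
\[
|\EE u(\pi^t)|\le2^{1-k/4}\epsilon\le\epsilon/2\qquad\text{for all }t\le T.
\]
\end{lemma}

\begin{proof}
Draw an independent uniform test context $x_0$. By \eqref{eq:u}, $\EE u(\pi^t)=\epsilon\,\EE[\chi_\theta(x_0)\psi_{\pi^t}(x_0)]$.

Call $(x_0,\dots,x_T)$ good if $\sum_{i\in S}x_i\ne0$ for every index set $S$ with $1\le|S|\le2k$. There are at most $(T+1)^{2k}$ such sets, and each sum is uniform. The sequence therefore fails to be good with probability at most $2^{2kL-d}=2^{-kL}$.

Condition on $\omega$ and on a good sequence. The parameter $\theta$ is still uniform, so the signs $\sigma_i=\chi_\theta(x_i)$ satisfy the hypothesis of Lemma~\ref{lem:key}. Moreover, $\psi_{\pi^t}(x_0)$ is a function of $W_{t-1}$. Since $4\epsilon^2M\le k/2$ and $T\le2^{k/4}$, we obtain
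\[
|\EE u(\pi^t)|\le\epsilon\big(T2^{-k/2}+2^{-kL}\big)\le2^{1-k/4}\epsilon.
\]
The last claim follows from $k\ge8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $\omega$ and the contexts, the $t$-th trajectory of an $M$-bit learner is a function of $W_{t-1}$ and $y_t$. The learner thus has label memory $M$, even if it stores past contexts for free. Lemmas~\ref{lem:regret} and~\ref{lem:advantage} give
\begin{equation}\label{eq:final}
\EE\,\Reg(T)\ge\frac{\lambda T\epsilon}{8}\ge\frac{\lambda T}{23}\min\Big\{1,\sqrt{\frac kM}\Big\}.
\end{equation}
The second statement follows from Lemma~\ref{lem:advantage} and $J(\pi,r^*)-J(\pi^E,r^*)=\kappa u(\pi)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:minimax}}

Let $\Lambda=(1+\lambda)H$ and $\cG_h=\cF_h/H$. For $r\in\cR$ and $g\in\prod_h\cG_h$, define
\[
Q_h^{r,g}=\frac{r+\lambda c_h}{\Lambda}+g_h,\qquad V_h^{r,g}(s)=\clip_{[-1,1]}\max_aQ_h^{r,g}(s,a),\qquad V_{H+1}^{r,g}=0.
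\]
For a buffer $\cD$ of trajectories, let $\cE_h(f,V)=\sum_{\cD}(f(s_h,a_h)-V(s_{h+1}))^2$. For a trajectory $\tau$, let $G(\tau,r)=\hat J_E(r)-\sum_hr(s_h,a_h)$. Let $\cR_0\subseteq\cR$ be a smallest $1/n$-cover, and set $\beta=C_0\iota$ for a large absolute constant $C_0$.

\begin{algorithm}[h]
\caption{Optimistic imitation with a buffer of $n$ trajectories}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE If $n$ divides $t-1$, empty the buffer $\cD$.
\STATE Let $r^t$ be the average of $r\in\cR_0$ with weights proportional to $\exp\big(H^{-1}\sqrt{\iota/n}\,\sum_{\tau\in\cD}G(\tau,r)\big)$.
\STATE Choose $g$ to maximize $V_1^{r^t,g}(s_1)$ to within $1/n$, subject to\\ $\cE_h(g_h,V_{h+1}^{r^t,g})\le\inf_{f\in\cG_h}\cE_h(f,V_{h+1}^{r^t,g})+\beta$ for all $h$.
\STATE Play a greedy policy $\pi^t$ for $Q^{r^t,g}$ and add its trajectory $\tau^t$ to $\cD$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

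\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The buffer is the only state carried between episodes. The constraints are always feasible, by choosing near-minimizers backward in $h$. Convexity gives $r^t\in\cR$. The regret is at most the sum of the regrets of the $\lceil T/n\rceil$ blocks, so we consider one block, of length $n'\le n$.

\emph{Confidence sets.}
Fix $h$, $f\in\cG_h$ and $V=V_{h+1}^{r,g}$. Write $\Delta=f-\PP_hV$ and $\xi=V(s_{h+1})-\PP_hV(s_h,a_h)$. Then
\[
\cE_h(f,V)-\cE_h(\PP_hV,V)=\sum_\cD(\Delta^2-2\Delta\xi).
\]
Apply Lemma~\ref{lem:martingale} with a union bound over $h$ and over $1/n$-covers for $f$, $g_{h+1}$ and $r$. Passing from the covers to the full classes changes each summand by $O(1/n)$. Hence, with probability at least $1-1/n$,
\begin{equation}\label{eq:confidence}
\cE_h(f,V)-\cE_h(\PP_hV,V)\ge\frac12\sum_\cD\Delta^2-\beta
\end{equation}
for all these choices and at all times in the block.

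\emph{Policy player.}
Suppose \eqref{eq:confidence} holds. Let $V^*$ and $V^{\pi^t}$ be the optimal value and the value of $\pi^t$ for the reward $(r^t+\lambda c)/\Lambda$. Both lie in $[-1,1]$. By Assumption~\ref{ass}(a) and \eqref{eq:confidence}, the sequence $(\PP_hV^*_{h+1})_h$ is feasible, and it induces the values $V^*$. The selected $V=V^{r^t,g}$ therefore has $V_1(s_1)\ge V_1^*(s_1)-1/n$.

Feasibility of $g$ and \eqref{eq:confidence} show that $\Delta_h=g_h-\PP_hV_{h+1}$ satisfies $\sum_\cD\Delta_h^2\le4\beta$. Since $\gamma=H^2$ and $|\Delta_h|\le2$,
\[
|\Delta_h(z)|\le\sqrt{4\beta+4}\,\min\{1,D_{\cF_h}(z;\cD)\}.
\]
At $z=(s,\pi_h^t(s))$, we also have
\[
(V_h-V_h^{\pi^t})_+(s)\le|\Delta_h(z)|+\PP_h(V_{h+1}-V_{h+1}^{\pi^t})_+(z).
\]
Unrolling this inequality and using $\min_\pi\ell(\pi,r^t)\le v^*$ gives
\[
\ell(\pi^t,r^t)-v^*\le\frac\Lambda n+\Lambda\sqrt{4\beta+4}\sum_h\EE_{\pi^t}\min\{1,D_{\cF_h}((s_h,a_h);\cD)\}.
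\]
By Cauchy--Schwarz, the last sum, added over the block, has expectation at most $H\sqrt{n\dim_n(\cF)}$. Failure of \eqref{eq:confidence} contributes at most $2\Lambda$ in expectation. Thus
\[
\EE\sum_t\big(\ell(\pi^t,r^t)-v^*\big)\le O\Big(\Lambda H\sqrt{n(1+\dim_n(\cF))\,\iota}\Big).
\]

\emph{Reward player.}
The gain $G$ is linear in $r$ and lies in $[-2H,2H]$. By Lemma~\ref{lem:hedge}, $\sum_t(G(\tau^t,r)-G(\tau^t,r^t))\le3H\sqrt{n\iota}$ for all $r\in\cR_0$. By Assumption~\ref{ass}(b), the conditional mean of the $t$-th summand is at least $\ell(\pi^t,r)-\ell(\pi^t,r^t)-2\epsilon_E$. The Azuma--Hoeffding inequality, a union bound over $\cR_0$ and the covering property give
\[
\EE\max_{r\in\cR}\sum_t\big(\ell(\pi^t,r)-\ell(\pi^t,r^t)\big)\le O(H\sqrt{n\iota})+2\epsilon_En'.
\]
Adding the bounds for the two players and summing over the at most $2T/n$ blocks proves the theorem.
\end{proof}

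\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For large $T$, the instances with $k=4L$ belong to the stated class, so Theorem~\ref{thm:lower} gives the lower bound. A trajectory takes polylogarithmically many bits. If $M$ bits hold at least two trajectories, apply Theorem~\ref{thm:upper} with the largest buffer that fits. Otherwise $M$ is polylogarithmic, and the trivial bound $O((1+\lambda)HT)$ suffices.
\end{proof}

\section{Proofs of Theorems~\ref{thm:batch} and~\ref{thm:npg}}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Fix $\omega$ and the contexts. By induction on $j$, the policy of batch $j$ and all prefixes in that batch are functions of the summaries of batches $1,\dots,j-1$. The rest of each trajectory is then determined by its label $y_t$. We may therefore take as state the summaries written so far and the labels of the current batch. The learner has label memory $N+B$, so \eqref{eq:final} holds with $M=N+B$.

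For the other term, take $\epsilon=1/2$. The first policy is independent of $\theta$, and $\EE_\theta\chi_\theta(x)=0$ unless $x=0$. Hence $\EE u(\pi^t)\le2^{-d}\epsilon\le\epsilon/2$ for $t\le N$. All terms in Lemma~\ref{lem:regret} are nonnegative, so the expected regret is at least $\lambda N/16$. In both cases, some fixed $\theta$ attains at least the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:npg}]
\emph{Large batches: $N\ge T^{1/3}$.}
We show that, on $\cM_{\theta,\epsilon}$ with $\kappa=0$, ILDE-NPG is a fresh-batch learner with short summaries. The regression at step $1$ and the bonuses at steps $1$ and $2$ use only prefixes of the batch. At step $3$ we have $\hat f_3=0$, and the bonus is determined by the counts of the six possible pairs $(s_3,a_3)$.

For the regression at step $2$, let $n_{\theta'}(i,o)$ count the context samples in $\cD_2$ with $a\chi_{\theta'}(x)=i$ and next state $s_o$, where $i,o\in\{+,-\}$. For fixed $\theta'$, the fitted values are means of the targets. They are determined by $V_3$, these four counts and the prefixes. The residual sum of squares is
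\[
\big(V_3(s_+)-V_3(s_-)\big)^2\sum_{i}\frac{n_{\theta'}(i,+)\,n_{\theta'}(i,-)}{n_{\theta'}(i,+)+n_{\theta'}(i,-)},
\]
where $0/0=0$. Let $\hat\theta$ be the first minimizer of the sum, which does not depend on $V_3$. Each of the $m$ updates selects either $\hat\theta$ or, if $V_3(s_+)=V_3(s_-)$, the first element of the fixed order.

A summary consisting of $\hat\theta$ and fourteen counts thus suffices to reconstruct all $m$ updates. It has $d+14L\le26L^2$ bits, so $B\le26L^2T^{2/3}$. If $N\ge T^{2/3}$, Theorem~\ref{thm:batch} gives regret at least $T^{2/3}/23$. Otherwise it gives at least
\[
\frac T{23}\sqrt{\frac{4L}{27L^2T^{2/3}}}\ge\frac{T^{2/3}}{60\sqrt L}.
\]

\emph{Small batches: $N<T^{1/3}$.}
We use a different MDP on the same spaces. At steps $1$ and $2$, both actions keep the learner at $s_\circ$. At step $3$, action $a$ leads to $s_+$ with probability $p_a$ and to $s_E$ otherwise, where $p_+=p_-+1/4$. All other states lead to $s_E$. The expert plays $-1$, and the single demonstration ends in $s_E$. The model predicts $s_\circ$ at steps $1$ and $2$ and $s_E$ at step $3$, so it has zero training loss.

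Assumption~\ref{ass} holds with the same $\cF$. The only nonzero curiosity that the learner can receive is $c_3(s_\circ,a)=p_a$. Thus $\EE\,\Reg(T)=\EE Y/4$, where $Y$ counts the episodes with $a_3=-1$.

If $n_a$ counts action $a$ at step $3$ in $\cD_3$, then
\[
Q_3(s_\circ,a)=\min\{3,\ p_a+\phi(n_a)\},\qquad \phi(n)=\Phi\big(6/\sqrt{36n+\gamma}\big).
\]
By admissibility, $\phi$ is nonnegative and nonincreasing, and $\phi(0)\ge3$. If $\phi(N/3)\ge5/2$, choose $p_-=1/2$. Both values of $Q_3$ are then always $3$, the policy at step $3$ stays uniform, and the regret is $T/8$.

Otherwise choose $p_-=0$, and let $Z=\log(\pi_3(-1|s_\circ)/\pi_3(+1|s_\circ))$. In a batch with $n_-=0$, each update raises $Z$ by at least $\eta/4$. In any other batch, each update lowers it by at most $3\eta$. Let $S$ be the total number of batches with $n_->0$, so that $S\le Y$. After $j$ batches,
\[
Z\ge\frac{\eta m}4(j-13S).
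\]
Within a batch, $Z$ changes linearly. For $j\ge2$, the policy that collects batch $j$ therefore has $Z$ between its values after batches $j-2$ and $j-1$. It has $Z\ge0$ when $j\ge13S+2$, and the same is true for $j=1$.

Consequently, the number $S'$ of batches collected with $Z\ge0$ is at least $T/N-13S$. Given its collection policy, each such batch contains at least $N/2\ge1$ episodes with $a_3=-1$ in expectation. Hence $\EE S'\le\EE Y$, and $T/N\le14\,\EE Y$. The expected regret is at least $T/(56N)\ge T^{2/3}/56$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Bonami--Beckner inequality; see \citealp{odonnell2014}, Chapter 9]\label{lem:hyper}
Let $F:\{\pm1\}^n\to\mathbb R$, let $y$ be uniform, and let $\hat F(S)=\EE[F(y)y_S]$. For $0\le\rho\le1$,
\[
\Big(\sum_{S\subseteq[n]}\rho^{2|S|}\hat F(S)^2\Big)^{1/2}\le\big(\EE|F(y)|^{1+\rho^2}\big)^{1/(1+\rho^2)}.
\]
\end{lemma}

\begin{lemma}\label{lem:martingale}
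Let $\Delta_i$ be predictable, and let $\xi_i$ be martingale differences, each conditionally supported on an interval of length $2$. With probability at least $1-\delta$, for all $t$,
\[
\sum_{i\le t}\Delta_i\xi_i\le\frac14\sum_{i\le t}\Delta_i^2+2\log(1/\delta).
\]
\end{lemma}

\begin{proof}
By Hoeffding's lemma, $\exp\big(\sum_{i\le t}(\Delta_i\xi_i/2-\Delta_i^2/8)\big)$ is a supermartingale. Apply Ville's inequality.
\end{proof}

\begin{lemma}[Exponential weights; \citealp{cesa2006}, Theorem 2.2]\label{lem:hedge}
Consider $K$ options whose gains lie in an interval of length $b$. Over at most $n$ rounds, the total weighted average gain of exponential weights with step size $\eta$ is at least the total gain of the best option minus $\eta^{-1}\log K+\eta nb^2/8$.
\end{lemma}

\end{document}
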